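# DECONVOLUTION OF PARTIALLY BLURRED DATA IN HIGH DIMENSION: A TRANSITION AT ONE HALF FOR CENTERED LOG-CONCAVE NOISE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Each point of a sample in $\mathbb R^d$ is blurred, with known probability $\alpha$, by an additive noise with known density $g$, and the blurred points are not labelled. In fixed dimension, error-free rates are attainable for every $\alpha<1$ if the characteristic function of the error does not vanish. The condition $\alpha<\frac12$ in Duval's fixed point method therefore looks like an artifact. We show that it marks a statistical phase transition when $d$ grows. Define the price of blurring as the largest ratio, over all classes of densities, between the blurred and clean sample sizes needed for fixed $L_1$ accuracies. For every centered log-concave $g$, the price is of order $\min\{(1-2\alpha)^{-2},d\}$ when $\alpha\le\frac12$, and is at least exponential in $d$ for each $\alpha\in(\frac12,1)$. For centered Gaussian $g$ and fixed $\alpha\in[\frac12,1)$, it is of order
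$$d\Big(1+\frac1{\pi^2}\log^2\frac{\alpha}{1-\alpha}\Big)^{d/2}.$$
For standard Gaussian $g$ and $\alpha\ne\frac12$, we also find the minimax $L_1$ risk over a class of smooth spherically symmetric densities, jointly in the sample size and in large $d$.

**Keywords.** Density deconvolution. High dimension. Log-concave measures. Phase transition.

**AMS Classification.** 62G07, 62C20, 60E15.

## 1. INTRODUCTION

**1.1. Statistical setting.** Consider the sample
$$Y_i=X_i+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$
All the variables $X_i,\varepsilon_i$ are independent. The $X_i$ have an unknown density $f$ on $\mathbb R^d$, and the $\varepsilon_i$ have the known law
$$G(dx)=(1-\alpha)\delta(dx)+\alpha g(x)dx,\qquad 0\le\alpha<1, \tag{H1}$$
where $\delta$ is the unit mass at the origin and $g$ is a density. If the unblurred points were labelled, discarding the others would cost a factor $1/(1-\alpha)$ in sample size. We ask what it costs not to have the labels.

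The model goes back to Hesse [11]. The excluded case $\alpha=1$ is classical deconvolution, where rates deteriorate (see Fan [10], and Belomestny and Goldenshluger [1] for vanishing characteristic functions). Lepski and Willer [16] proved lower bounds under (H1). Duval [8] proposed a fixed point estimator aimed at the error-free rates. Her iteration contracts with constant $2\alpha$, and her Remark 1 suggests that it cannot be used once $\alpha\ge\frac12$. Lepski and Willer [17] then obtained the error-free rates, up to logarithms, for all $\alpha<1$ under the condition
$$\inf_{u\in\mathbb R^d}|\mathcal F[G](u)|\ge\omega>0,\qquad \mathcal F[G](u)=\int e^{iu\cdot x}G(dx). \tag{2}$$
Centered Gaussian noise satisfies (2) with $\omega=1-\alpha$, so nothing happens to its rates at $\alpha=\frac12$.

These results keep $d$ fixed. To follow the dimension we use sample sizes. For a class $\mathcal G$ of densities, let $N_G(\mathcal G,\eta)$ be the least $n\ge1$ for which some estimator based on (1) satisfies
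$$\sup_{f\in\mathcal G}\mathbb P\big(\|\widehat f-f\|_1>\eta\big)\le 1/10 .$$
Thus $N_\delta$ refers to clean data. The *price of blurring* is
$$\Pi(G)=\sup_{\mathcal G}\frac{N_G(\mathcal G,1/8)}{N_\delta(\mathcal G,1/32)},$$
where the supremum is over the classes with a finite denominator. For every centered log-concave $g$ we prove the following.

| Fixed contamination level | Price as $d\to\infty$ |
|---|---|
| $\alpha<1/2$ | $\Pi(G)\asymp(1-2\alpha)^{-2}$ |
| $\alpha=1/2$ | $\Pi(G)\asymp d$ |
| $1/2<\alpha<1$ | $\log\Pi(G)\gtrsim d$, and $\log\Pi(G)\asymp d$ if (2) holds with fixed $\omega$ |

For instance, with 51% of clean points, any class can be estimated to fixed accuracy at a constant multiple of the clean cost. With 49%, there are two densities that a bounded number of clean points distinguish, but that require exponentially many observations from (1). To our knowledge, this dependence on the dimension has not been established before.

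**1.2. Estimation strategy.** We first show that $\Pi(G)$ is comparable to the squared total variation norm of the convolution inverse of $G$. For $\alpha<\frac12$, the contraction of [8] bounds this norm independently of $d$.

At $\alpha=\frac12$ we construct another contraction. It rests on the fact, proved here, that consecutive convolution powers of a centered log-concave density overlap after $O(\sqrt d)$ steps.

For $\alpha>\frac12$ the obstruction comes from complex zeros of the characteristic function, which (2) does not see. After a truncation of $g$, there is such a zero in most directions. We average the corresponding exponentials over the directions. The average is annihilated by the truncated convolution, and in high dimension it decays like a Gaussian on a ball with radius of order $d$. Cutting it off gives a function that $G$ makes exponentially small.

Section 2 states the results, Section 3 discusses them and Section 4 contains the proofs.

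## 2. THE PRICE OF BLURRING

**2.1. Preliminary on log-concave densities.** Throughout, $\xi$ has density $g$, $g_k=g^{\star k}$, $g_0=\delta$, and
$$\rho=\frac{\alpha}{1-\alpha},\qquad \ell=\log\rho,\qquad \lambda=\ell+i\pi .$$
The norm $\|\cdot\|_1$ of a measure is its total variation. The symbol $|\cdot|$ denotes Euclidean and Hilbert–Schmidt norms, and the dot product on $\mathbb C^d$ is bilinear. A vector is isotropic if it is centered with identity covariance. An invertible linear change of coordinates does not affect $\Pi(G)$, so a centered log-concave $g$ may be assumed isotropic.

Our lower bounds need only the following.

**Assumption 1.** *The vector $\xi$ is isotropic and, for some $L\ge1$:*

- *(a) $\operatorname{Var}|\xi|^2\le Ld$;*
- *(b) $\mathbb E e^{|v\cdot\xi|/L}\le2$ for every unit vector $v$;*
- *(c) $\mathbb P(|\xi|>r)\le e^{-r/L}$ for every $r\ge L\sqrt d$.*

Isotropic log-concave vectors satisfy it with a universal $L$. Indeed, (a) is the thin-shell theorem of Klartag and Lehec [15], (b) follows from Borell's lemma [4], and (c) is Paouris' inequality [22].

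For the upper bounds we use four more facts about an isotropic log-concave $g$. Here $C$ is universal.

- **(F1)** The Poincaré inequality $\operatorname{Var}F(\xi)\le C_P\mathbb E|\nabla F(\xi)|^2$ holds with $1\le C_P\le C\log(2d)$ (Klartag [13]).
- **(F2)** A density proportional to $g(y)e^{-|y-w|^2/(2t)}$ has Poincaré constant at most $t$ (Brascamp and Lieb [5]).
- **(F3)** $g(y)\ge e^{-Cd}\|g\|_\infty$ for $|y|\le1/9$ (Lovász and Vempala [18, Theorem 5.14]).
- **(F4)** $\|g\|_\infty\le C^d$ (Klartag and Lehec [14]).

**2.2. Construction of the inverse and of the estimator.** If $\mathcal F[G]$ has no real zero, Wiener's lemma gives a finite signed measure $H$ with $H\star G=\delta$. We then set
$$\kappa=\kappa(G)=\|H\|_1\ge1 .$$
Otherwise we set $\kappa=\infty$. In both cases
$$\kappa=\sup_{0\ne h\in L_1}\frac{\|h\|_1}{\|G\star h\|_1}. \tag{3}$$
In the first case, (3) is the operator norm of convolution by $H$. In the second, take $h(x)=\cos(u\cdot x)e^{-|x|^2/T}$ with $\mathcal F[G](u)=0$ and let $T\to\infty$.

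For $\alpha<\frac12$, the iteration of [8] gives $H=\sum_{k\ge0}\alpha^k(\delta-g)^{\star k}$. Hence
$$\kappa\le(1-2\alpha)^{-1}. \tag{4}$$
The next proposition lets us reach the endpoint.

**Proposition 1.** *There is a universal $C$ such that, for every $d$, some integer $1\le K\le C\sqrt d$ satisfies $\|g_K-g_{K+1}\|_1\le1$ for all centered log-concave densities $g$ on $\mathbb R^d$.*

Let $\alpha=\frac12$ and $Q=2\sum_{k=0}^{K-1}(-1)^kg_k+(-1)^Kg_K$. The sum telescopes:
$$\delta-Q\star G=\tfrac12(-1)^K(g_K-g_{K+1}).$$
Thus $h\mapsto h+Q\star(G\star f-G\star h)$ has fixed point $f$ and contracts every $L_p$ norm by a factor $\frac12$. Moreover $H=Q\star\sum_{j\ge0}(\delta-Q\star G)^{\star j}$, so
$$\kappa\le4K+2\le C\sqrt d\qquad(\alpha=\tfrac12). \tag{5}$$

Whenever $H$ exists, it converts any estimator for clean data into one for model (1).

**Theorem 1.** *Assume (H1), with any density $g$. The following hold with universal constants.*

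*(1) For every class $\mathcal G$ and $0<\eta\le1$,*
$$N_G(\mathcal G,4\eta)\le\frac{C\kappa^2}{(1-\alpha)\eta^2}\,N_\delta(\mathcal G,\eta).$$

*(2) If $\kappa<\infty$, then for every $m\ge1$ there is a class $\mathcal G$ of $2^m$ densities with $N_\delta(\mathcal G,1/32)\le Cm$ and $N_G(\mathcal G,1/8)\ge c(1-\alpha)\kappa^2m$.*

*Moreover, whether or not $\kappa$ is finite, $c(1-\alpha)\kappa^2\le\Pi(G)\le C\kappa^2/(1-\alpha)$.*

**2.3. The transition.** Our main result, combined with Theorem 1, gives the table of Section 1.1.

**Theorem 2.** *Let $g$ be a centered log-concave density on $\mathbb R^d$, and fix $\alpha_0\in(\frac12,1)$.*

*(1) If $0\le\alpha\le\frac12$, then, with a universal $C$,*
$$1-2\alpha\le\frac1\kappa\le1-2\alpha+\frac C{\sqrt d}\qquad\text{and}\qquad\kappa\le C\sqrt d .$$

*(2) If $\frac12<\alpha\le\alpha_0$, then $\kappa\ge c\exp\big(c(2\alpha-1)^2d\big)$, where $c>0$ depends only on $\alpha_0$.*

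*(3) If $\frac12<\alpha\le\alpha_0$ and condition (2) of Section 1.1 holds, then $\kappa\le e^{Cd}$, where $C$ depends only on $\alpha_0$ and $\omega$.*

*The lower bounds on $\kappa$ in parts 1 and 2 hold under Assumption 1 alone, with constants that also depend on $L$.*

For Gaussian noise the order of $\kappa$ is explicit. Put $\Lambda=(1+\ell_+^2/\pi^2)^{1/4}$, where $\ell_+=\max(\ell,0)$.

**Theorem 3.** *Let $g$ be a centered Gaussian density. For all $d\ge1$ and $\frac12\le\alpha\le\alpha_0<1$, with constants depending only on $\alpha_0$,*
$$\kappa\asymp\sqrt d\,\Lambda^d,\qquad \Pi(G)\asymp d\Big(1+\frac{\ell^2}{\pi^2}\Big)^{d/2}.$$

The same exponential factor appears in an ordinary smoothness class. For a measure or integrable function $h$ on $\mathbb R^d$, let $h^\circ$ be its image under $x\mapsto|x|$. In particular, $f^\circ$ is the density of $|X_1|$, extended by zero to $\mathbb R$. For an integer $s\ge1$, let $\mathcal S(s,M,R)$ consist of the spherically symmetric densities supported in $\{|x|\le Rd\}$ with $\|(f^\circ)^{(s)}\|_{L_1(\mathbb R)}\le M$.

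**Theorem 4.** *Let $g$ be the standard Gaussian density. Fix $\alpha\in[0,1)\setminus\{\frac12\}$, an integer $s\ge1$, and $M,R$ large enough in terms of $\alpha$ and $s$. For all $n\ge1$ and $d\ge d_0$,*
$$\inf_{\widehat f}\sup_{f\in\mathcal S(s,M,R)}\mathbb E\|\widehat f-f\|_1\asymp\min\Big\{1,\ \Big(\frac dn\Big)^{\frac s{2s+1}}+\Lambda^d\sqrt{\frac dn}\Big\}.$$
*The constants and $d_0$ depend only on $\alpha,s,M,R$.*

## 3. DISCUSSION

**3.1. Discussion on the rates.** For $\alpha<\frac12$ we have $\Lambda=1$, and Theorem 4 gives the error-free rate at every sample size. For $\alpha>\frac12$, the risk stays bounded away from zero until $n$ is of order $d\Lambda^{2d}$. The error-free rate takes over only when $n$ is of order $d\Lambda^{(4s+2)d}$. This is how the transition coexists with the fixed-dimensional theory of [17]. The base $\Lambda^2$ is about $1.06$ for $\alpha=0.75$ and $1.22$ for $\alpha=0.9$.

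Theorem 2 also shows that $\kappa\to(1-2\alpha)^{-1}$ as $d\to\infty$, for fixed $\alpha<\frac12$. So the $L_1$ stability constant of Duval's iteration is asymptotically exact for every centered log-concave noise.

We do not determine the exact exponent for non-Gaussian noise, the risk in Theorem 4 at $\alpha=\frac12$, or the best dependence on $\eta$ in Theorem 1.

**3.2. A noise without transition.** Some condition on $g$ is necessary. For the spherical Laplace law, with $\mathcal F[g](u)=(1+|u|^2)^{-1}$, we have
$$\frac1{\mathcal F[G](u)}=\frac1{1-\alpha}-\frac{\alpha}{1-\alpha}\cdot\frac1{1+(1-\alpha)|u|^2}.$$
Hence $\kappa=(1+\alpha)/(1-\alpha)$ in every dimension. The norm of this noise does not concentrate. Noise with independent Laplace coordinates is log-concave, and so it does undergo the transition. For both laws, as for the Gaussian, the range of $\mathcal F[G]$ is $(1-\alpha,1]$. No condition on that range can distinguish them.

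**3.3. Link with harmonic analysis and learning theory.** A lower bound on a Fourier transform need not control the norm of the inverse measure. This is known from Wiener and Pitt [26] and Nikolski [19], and the constant $\frac12$ already appears in [19]. Those results use specially constructed measures. Theorem 2 finds the same phenomenon, with exponential growth, for all centered log-concave noises.

Several ingredients of the proofs are borrowed.

- Theorem 1 combines enumeration of subsamples, as in Ben-David *et al.* [2], inversion of the noise on test functions, as in van Rooyen and Williamson [23], and Yatracos' selection rule [7].
- Comparing consecutive powers is the idea of the zero-two law [21].
- Proposition 1 uses a projection and Poincaré argument in the spirit of Johnson and Barron [12]. It also uses the Gaussian conditioning behind Eldan's stochastic localization [9, 13].
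- Lemma 1 is a complex, second-order form of Sudakov's theorem on typical projections [24]; compare [3].
- Cutting off a decaying solution is a standard way to obtain large resolvents of non-self-adjoint operators [6].

## 4. PROOFS

Positive constants $c,C$ may change between occurrences. They depend only on the parameters allowed in the statement being proved.

**4.1. Proof of Proposition 1.** Assume that $g$ is isotropic. Let $a_k$ be the least constant such that
$$\|\nabla(g_k\star\phi)\|_\infty\le a_k\|\phi\|_\infty$$
for all bounded smooth $\phi$ with bounded derivatives and values in any Euclidean space. The sequence $(a_k)$ is nonincreasing. Since derivatives commute with convolution,
$$\|\nabla^p(g_k\star\phi)\|_\infty\le a_j^p\|\phi\|_\infty\qquad(k\ge pj). \tag{6}$$

*Step 1: a polynomial bound.* For $|y|\le1/9$ and $0<t<1$, log-concavity and (F3) give
$$(1-t)^dg((1-t)x+ty)\ge(1-Cdt)g(x).$$
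The left side is a density in $x$, so it is within $2Cdt$ of $g$ in $L_1$. Comparing $y$ with $0$ gives $\|g(\cdot+ty)-g\|_1\le4Cdt$. Therefore $a_1\le Cd^{3/2}$.

*Step 2: a quadratic recursion.* Let $\mu$ be a probability measure with covariance $A$ and Poincaré constant $P$. For a vector-valued $F$, put $D=\int\nabla F\,d\mu$. Two applications of the Poincaré inequality give
$$\operatorname{Var}_\mu\big(F(y)-Dy\big)\le P^2\|\nabla^2F\|_\infty^2, \tag{7}$$
where variances are summed over coordinates. Hence
$$|DA^{1/2}|\le(\operatorname{Var}_\mu F)^{1/2}+P\|\nabla^2F\|_\infty. \tag{8}$$

Fix $x$, $k\ge2j$ and $\phi$ with $\|\phi\|_\infty\le1$, and let $F(y)=g_k\star\phi(x-y)$. For independent copies $\xi_i$ of $\xi$, we have $F(\xi_i)=\mathbb E[\phi(x-\xi_1-\dots-\xi_{k+1})\mid\xi_i]$. After centering, these are projections onto $k+1$ orthogonal subspaces. So $\operatorname{Var}F(\xi)\le1/(k+1)$. Also $\nabla(g_{k+1}\star\phi)(x)=-\mathbb E\nabla F(\xi)$. Taking $k=2j$ and $\mu=g$ in (8) gives
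$$a_{2j+1}\le(2j+1)^{-1/2}+C_Pa_j^2. \tag{9}$$

*Step 3: a recursion for large $a_j$.* Let $0<t\le1$, and let $W$ be the sum of $\xi$ and an independent $\mathcal N(0,tI)$ vector. Let $A_W,D_W$ be the matrices of Step 2 for the law of $\xi$ given $W$. By (F2), this law has Poincaré constant at most $t$, so $0\preceq A_W\preceq tI$.

For a unit vector $v$, the gradient of $w\mapsto\mathbb E[v\cdot\xi\mid W=w]$ is $A_wv/t$. The Poincaré constant of $W$ is at most $C_P+t$. Decomposing the variance of $v\cdot\xi$, we get
$$1\le\mathbb E[v\cdot A_Wv]+\frac{C_P+t}{t^2}\mathbb E|A_Wv|^2\le\frac{3C_P}t\,\mathbb E[v\cdot A_Wv].$$
Thus $S_W=I-A_W/t$ satisfies $\mathbb ES_W^2\preceq\mathbb ES_W\preceq(1-\frac1{3C_P})I$. Write
$$\mathbb E\nabla F(\xi)=\mathbb E[D_WS_W]+t^{-1}\mathbb E[D_WA_W].$$
For any matrix $T$ with $|T|=1$,
$$\mathbb E\langle D_WS_W,T\rangle\le a_k\big(\mathbb E|TS_W|^2\big)^{1/2}\le\Big(1-\frac1{6C_P}\Big)a_k .$$
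The second term has norm at most $t^{-1/2}\mathbb E|D_WA_W^{1/2}|$, to which (8) applies. For $k\ge2j$ we obtain
$$a_{k+1}\le\Big(1-\frac1{6C_P}\Big)a_k+(tj)^{-1/2}+t^{1/2}a_j^2 .$$
Choose $t=\min(1,j^{-1/2}a_j^{-2})$ and iterate from $k=2j$ to $3j-1$:
$$a_{3j}\le\big(e^{-j/(6C_P)}+12C_Pj^{-1/4}\big)a_j+12C_Pj^{-1/2}. \tag{10}$$

*Step 4: conclusion.* Let $\bar d$ be the maximum of $d$ and a large universal constant. By (F1), the coefficient of $a_j$ in (10) is at most $\bar d^{-1/10}$ for $j\ge\bar d^{1/2}$. Step 1 and twenty applications of (10) give $a_j\le25C_P\bar d^{-1/4}$ for $j=3^{20}\lceil\bar d^{1/2}\rceil$. Then (9) gives $a_m\le\frac12\bar d^{-1/4}$ for $m=2j+1$.

Let $K=3m$ and $u=g_K\star\phi$, with $\phi$ scalar and $\|\phi\|_\infty\le1$. Then
$$(g_{K+1}-g_K)\star\phi(0)=-\int_0^1\mathbb E[\xi\cdot\nabla u(-t\xi)]\,dt .$$
Apply (7) to $F(y)=\nabla u(-ty)$ and $\mu=g$. By isotropy and (6),
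$$|\mathbb E[\xi\cdot F(\xi)]|\le|\operatorname{tr}D|+\sqrt d\,C_Pa_m^3\le\sqrt d\,(a_m^2+C_Pa_m^3)\le1 .$$
Taking the supremum over $\phi$ proves the proposition. $\square$

**4.2. Proof of Theorem 1.**

*Proof of part 1).* We may assume that $\kappa$ and $m=N_\delta(\mathcal G,\eta)$ are finite. Take $n_1=\lceil Cm/(1-\alpha)\rceil$ observations, so that at least $2m$ of them are clean with probability at least $0.98$. Apply the clean-data estimator to every subsample of size $m$. This gives at most $2^{n_1}$ candidates $f_j$. Two disjoint clean subsamples succeed independently. So, with probability at least $0.97$, some candidate $f_i$ satisfies $\|f_i-f\|_1\le\eta$.

Take $n_2$ further observations $Y'_l$. For each function $\phi=\operatorname{sign}(f_j-f_k)$, set
$$\widehat\mu(\phi)=\frac1{n_2}\sum_{l=1}^{n_2}\int\phi(Y'_l+y)H(dy).$$
Given the candidates, the summands have mean $\int\phi f$ and are bounded by $\kappa$. Let $n_2=\lceil C\kappa^2\eta^{-2}n_1\rceil$. By Hoeffding's inequality and a union bound, all these estimates are within $\eta/2$ of their means with probability at least $0.99$.

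Let $\widehat f$ minimize $\max_\phi|\int\phi f_j-\widehat\mu(\phi)|$ among the candidates. On the two events above, the criterion is at most $3\eta/2$ at $f_i$. Testing with $\operatorname{sign}(\widehat f-f_i)$ gives $\|\widehat f-f_i\|_1\le3\eta$. Hence $\|\widehat f-f\|_1\le4\eta$.

*Proof of part 2).* There is a compactly supported real $h$ with
$$\int h=0,\qquad\|h\|_1=2,\qquad\|G\star h\|_1\le12/\kappa .$$
For $\kappa\le6$ the last condition is automatic. Otherwise, use (3) to choose a compactly supported $h_0$ with $\|h_0\|_1=1$ and $\|G\star h_0\|_1\le2/\kappa$. Then $|\int h_0|\le2/\kappa$. Subtract $\int h_0$ times a compactly supported density, and normalize.

Let $b$ be a density with $|G\star h|=\|G\star h\|_1\,b$, and let $h^+,h^-$ be the positive and negative parts of $h$. Choose $x_1,\dots,x_m$ so that the functions $h(\cdot-x_j)$ have disjoint supports. Let $\mathcal G$ consist of the densities
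$$f_\sigma=\frac1{2m}\sum_{j=1}^m(h^{\sigma_j}+b)(\cdot-x_j),\qquad\sigma\in\{+,-\}^m .$$
Their $L_1$ distance is the Hamming distance divided by $m$. The selection rule above, with $H=\delta$, gives $N_\delta(\mathcal G,1/32)\le Cm$.

Because $G$ has an atom, $G\star f_\sigma\ge\frac{1-\alpha}{2m}b(\cdot-x_j)$ for every $j$. So, if $\sigma$ and $\sigma'$ differ in one coordinate,
$$\chi^2(G\star f_{\sigma'},G\star f_\sigma)\le\frac{72}{(1-\alpha)m\kappa^2}.$$
For $n\le c(1-\alpha)m\kappa^2$, the two laws of the sample are then at total variation distance at most $0.2$. By Assouad's lemma [25], every $\mathcal G$-valued estimator has maximal $L_1$ risk at least $0.4$. An estimator with accuracy $1/8$ and confidence $0.9$, projected onto $\mathcal G$, would have risk at most $0.35$. This proves part 2.

The bounds on $\Pi(G)$ follow. If $\kappa=\infty$, the construction works with any finite number in place of $\kappa$. $\square$

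**4.3. Proof of Theorem 2.** For the lower bounds we work under Assumption 1 and may suppose that $\kappa<\infty$. Every bounded Borel function $\Psi$ equals $H\star G\star\Psi$, so
$$|\Psi(0)|\le\kappa\sup|G\star\Psi|. \tag{11}$$

*Proof of part 1).* Let $a=d^{-1/2}$, $F(t)=e^{-(a+i\pi)t}$ and $\Psi(x)=F(|x|^2/d)$. Fix $x$, and put $t=|x|^2/d$ and $W=(|\xi|^2-d-2x\cdot\xi)/d$. Then
$$G\star\Psi(x)=(1-\alpha-\alpha e^{-a})F(t)+\alpha\,\mathbb E[F(t+1+W)-F(t+1)].$$
The first term has modulus at most $1-2\alpha+a$. Since $\mathbb EW=0$, Taylor's formula bounds the second by
$$C\,\mathbb E\big[W^2e^{-a\min(t+1,\,|x-\xi|^2/d)}\big].$$
By (a), $\mathbb EW^2\le C(1+t)/d$. This is at most $C/d$ if $t\le4L^2$.

Suppose that $t>4L^2$. The event $\{|\xi|\le|x|/2\}$ contributes at most $C(1+t)e^{-at/4}/d\le C/\sqrt d$. On its complement, $|\xi|>L\sqrt d$ and $|W|\le5|\xi|^2/d$, so by (c) the contribution is at most $C/d^2$. Now (11) gives $1/\kappa\le1-2\alpha+C/\sqrt d$.

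The bound $1-2\alpha\le1/\kappa$ is (4). Finally, let $g$ be log-concave, $G'=(\delta+g)/2$ and $\kappa'=\kappa(G')$. We have $\|G-G'\|_1=1-2\alpha$. If this is at most $1/(2\kappa')$, a Neumann series gives $\kappa\le2\kappa'$. Otherwise (4) gives the same bound. We conclude by (5).

*Proof of part 2).* Let $z_0=\sqrt{2\lambda}$. Then
$$1+\rho e^{-z_0^2/2}=0,\qquad\operatorname{Re}(z_0^2/2)=\ell>0 .$$
The second relation is where $\alpha>\frac12$ enters. Fix $B$, depending only on $\alpha_0$, with $B\ge4|z_0|$. For a small constant $\gamma>0$, put
$$\eta=\gamma\sqrt\ell,\qquad b=\frac{\eta d}{30B}.$$
Until the completion of the proof, the constants $C$ do not depend on $\gamma$.

If $\eta^2<d^{-1/2}$, then $\ell^2d<\gamma^{-4}$ and the claim follows from $\kappa\ge1$. So assume that $\eta^2\ge d^{-1/2}$. Since $\ell$ is bounded, a small $\gamma$ makes $\eta$ as small and $d$ as large as needed. In particular $L\sqrt d\le b\le d/(16LB^2)$.

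Let $\tilde g=g\mathbf 1_{\{|x|\le b\}}$, let $p_1$ be the standard Gaussian density, and put $\nu=\tilde g-p_1$. Define the entire function
$$\Delta(u)=\mathcal F[\nu](u)=\mathcal F[\tilde g](u)-e^{-u\cdot u/2},\qquad u\in\mathbb C^d .$$
Let $Z\sim\mathcal N(0,I/d)$.

**Lemma 1.** *There is a closed set $A\subset\{\theta\in\mathbb R^d:\frac34\le|\theta|\le\frac54\}$ with $\mathbb P(Z\in A)\ge\frac12$ and the following property. For all complex $|z|\le B$ and all $u$ in $U=\{u\in\mathbb C^d:\operatorname{dist}(u,A)<4\eta\}$,*
$$|\Delta(zu)|\le C\eta^2 .$$

*Proof of Lemma 1.* For $|x|\le b$ we have $8B^2|x|^2/d\le|x|/(2L)$. Splitting at $|x|=L\sqrt d$ and using (c), with a direct computation for $p_1$, we get
$$\int e^{8B^2|x|^2/d}\big(\tilde g(x)+p_1(x)\big)dx\le C. \tag{12}$$

Fix $|z|\le2B$, and put $m(x)=e^{-z^2|x|^2/(2d)}$ and $m_0=e^{-z^2/2}$. Then
$$\mathbb E\big|m(\xi)\mathbf 1_{\{|\xi|\le b\}}-m_0\big|^2\le C/d .$$
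On $\{|\xi|\le L\sqrt d\}$ this follows from (a). On the complement it follows from the Cauchy–Schwarz inequality, (12) and (c). The same bound holds for a standard Gaussian vector without truncation.

The densities $g$ and $p_1$ have equal moments up to order two, and their one-dimensional marginals have bounded fourth moments. Subtracting $m_0$ and applying Cauchy–Schwarz therefore gives
$$\Big|\int m\,d\nu\Big|+\Big|\int x\,m\,d\nu\Big|+\Big\|\int xx^{\top}m\,d\nu\Big\|_{\rm op}\le\frac C{\sqrt d}. \tag{13}$$
In particular, the last matrix has Hilbert–Schmidt norm at most $C$.

Integration with respect to $Z$ yields
$$\mathbb E|\Delta(zZ)|^2=\iint m(x)\overline{m(y)}\,e^{|z|^2x\cdot y/d}\,\nu(dx)\nu(dy).$$
The formula for $\mathbb E|(\nabla\Delta)(zZ)|^2$ has an extra factor $x\cdot y$. In both formulas, expand $e^t=1+t+O(t^2e^{|t|})$. By (13), the terms $1$ and $t$ contribute at most $C/d$.

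For the remainders, note that $|m(x)m(y)|e^{|z|^2|x\cdot y|/d}\le e^{4B^2(|x|^2+|y|^2)/d}$. If $\xi',\xi''$ are independent and each has density $g$ or $p_1$, then (b) and (c) give $\mathbb E|\xi'\cdot\xi''|^{2j}\le Cd^j$ for $j=2,3$. By (12) and Cauchy–Schwarz, the remainders are at most $Cd^{j/2-2}$, with $j=2$ and $j=3$ respectively. Hence
$$\mathbb E|\Delta(zZ)|^2\le Cd^{-1},\qquad\mathbb E|(\nabla\Delta)(zZ)|^2\le Cd^{-1/2}.$$

By Cauchy's formula on $|z|=2B$, these bounds persist with a supremum over $|z|\le B$ inside the expectation. Also $\mathbb E\int e^{2B|Z\cdot x|}\tilde g(x)dx\le C$ by (12). Markov's inequality now gives a closed subset $A$ of the stated shell, of probability at least $\frac12$, on which
$$|\Delta(z\theta)|\le Cd^{-1/2},\qquad|(\nabla\Delta)(z\theta)|\le Cd^{-1/4},\qquad\int e^{2B|\theta\cdot x|}\tilde g(x)dx\le C$$
for all $|z|\le B$.

The third bound, (b) and Cauchy–Schwarz show that $|\Delta(z\theta+v)|\le C$ for complex $|v|\le1/(2L)$. For $|v|\le1/(4L)$, Cauchy's estimate of the Taylor remainder then gives
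$$|\Delta(z\theta+v)|\le C\big(d^{-1/2}+d^{-1/4}|v|+|v|^2\big).$$
Take $v=z(u-\theta)$ and recall that $d^{-1/4}\le\eta$. $\square$

For $u\in U$, the principal root $\sqrt{u\cdot u}$ is analytic and has modulus in $[\frac12,2]$. On a disc centered at $z_0$, whose radius is at most $1$ and depends only on $\alpha_0$, we have $|1+\rho e^{-\zeta^2/2}|\ge|\zeta-z_0|$. By Lemma 1 and Rouché's theorem, the function
$$\zeta\mapsto1+\rho\,\mathcal F[\tilde g]\big(\zeta u/\sqrt{u\cdot u}\big)$$
has exactly one zero $\zeta(u)$ in this disc. The zero is simple, hence analytic in $u$, and $|\zeta(u)-z_0|\le C\eta^2$. Put $z(u)=\zeta(u)/\sqrt{u\cdot u}$, so that $|z(u)|\le B$, and define
$$\Phi(x)=\mathbb E\big[e^{-iz(Z)Z\cdot x}\,\mathbf 1_{\{Z\in U\}}\big].$$
By construction,
$$(\delta+\rho\tilde g)\star\Phi=0,\qquad\Phi(0)\ge\tfrac12. \tag{14}$$

**Lemma 2.** *If $\gamma$ is small enough, then $|\Phi(x)|\le Ce^{-\ell|x|^2/(8d)}$ for $|x|\le3b$.*

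*Proof of Lemma 2.* Write $x=\tau d\,\mathbf e$ with $|\mathbf e|=1$, so that $0\le B\tau\le\eta/10$. Decompose $Z=V+T\mathbf e$, where $V\perp\mathbf e$ and $T\sim\mathcal N(0,1/d)$ are independent. The event
$$\mathcal E=\{\operatorname{dist}(V,A)\le2\eta,\ |T|\le\eta\}$$
is contained in $\{Z\in U\}$. It occurs whenever $\operatorname{dist}(Z,A)\le\eta$ and $|T|\le\eta$. Gaussian concentration therefore gives $\mathbb P(\mathcal E^c)\le3e^{-\eta^2d/2}$. The contribution of $\mathcal E^c$ to $\Phi(x)$ is at most
$$\mathbb P(\mathcal E^c)^{1/2}\big(\mathbb Ee^{2B\tau d|T|}\big)^{1/2}\le3e^{-\eta^2d/8}.$$

Now fix $V$ with $\operatorname{dist}(V,A)\le2\eta$, and put $z_V=z_0/|V|$. The function $t\mapsto z(V+t\mathbf e)$ is analytic for $|t|<2\eta$. It differs there from $z_V$ by at most $C\eta^2$, because $(V+t\mathbf e)\cdot(V+t\mathbf e)=|V|^2+t^2$. It remains to bound
$$\sqrt{\frac d{2\pi}}\int_{-\eta}^{\eta}e^{-dS(t)}dt,\qquad S(t)=\frac{t^2}2+i\tau t\,z(V+t\mathbf e).$$

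Move the contour to $t=y-i\tau z_V$, with $y\in[-\eta,\eta]$. On this segment $t^2/2+i\tau tz_V=y^2/2+\tau^2z_V^2/2$, and $\operatorname{Re}(z_V^2/2)\ge\ell/4$. So
$$\operatorname{Re}S(t)\ge\frac{y^2}2+\frac{\ell\tau^2}4-C\tau\eta^2(|y|+B\tau)\ge\frac{y^2}4+\tau^2\Big(\frac\ell4-C\eta^2\Big).$$
Since $\eta^2=\gamma^2\ell$, this is at least $y^2/4+\ell\tau^2/8$ for small $\gamma$. The segment thus contributes at most $Ce^{-\ell\tau^2d/8}$.

On the two connecting segments, $t$ is within $\eta/10$ of $\pm\eta$. There $\operatorname{Re}S(t)\ge0.4\eta^2-0.11\eta^2\ge\eta^2/4$. They contribute at most $\sqrt d\,\eta\,e^{-\eta^2d/4}\le Ce^{-\eta^2d/8}$. As $\ell\tau^2\le\eta^2$, the lemma follows. $\square$

*Completion of the proof of part 2).* Fix $\gamma$, and let $\Psi=\Phi\mathbf 1_{\{|x|\le3b\}}$. By (14), $(\delta+\rho\tilde g)\star\Psi(x)=0$ for $|x|\le2b$. For $|x|>2b$, this convolution involves only values $\Psi(y)$ with $|y|\ge b$, which Lemma 2 controls. Moreover $\sup|\Psi|\le C$, and $\|g-\tilde g\|_1\le e^{-b/L}$ by (c). Hence
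$$\sup|G\star\Psi|\le Ce^{-\ell b^2/(8d)}+Ce^{-b/L}\le Ce^{-c\ell^2d}.$$
Since $\Psi(0)\ge\frac12$ and $\ell\ge2(2\alpha-1)$, inequality (11) proves part 2.

*Proof of part 3).* Take $g$ isotropic and let $w=g_d\star H$. Then
$$H=\frac1{1-\alpha}\sum_{k=0}^{d-1}(-\rho)^kg_k+(-\rho)^dw,$$
so it suffices to show that $\|w\|_1\le C^d$.

By (b) and (2), there is $c_1>0$ such that $|\mathcal F[G](u+iv)|\ge\omega/2$ and $\mathbb Ee^{2v\cdot\xi}\le2$ for all real $u$ and $|v|\le2c_1$. The density $g_d$ is log-concave with covariance $dI$, so (F4) gives $\|g_d\|_\infty\le C^dd^{-d/2}$. Apply the Paley–Wiener and Plancherel theorems to $\mathcal F[w]=\mathcal F[g_d]/\mathcal F[G]$. For $|v|\le c_1$ they give
$$\int e^{2v\cdot x}w^2\le\frac4{\omega^2}\int e^{2v\cdot x}g_d^2\le C^dd^{-d/2}.$$
Summing over a $c_1/2$-net of the sphere of radius $c_1$, with at most $5^d$ points, we get $\int e^{c_1|x|}w^2\le C^dd^{-d/2}$. Since $\int e^{-c_1|x|}dx\le C^dd^{d/2}$, Cauchy–Schwarz concludes the proof. $\square$

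**4.4. Proof of Theorem 3.** We may take $g$ standard. We may also take $d$ large, since for each $d$ the quantity $\kappa$ is finite and continuous in $\alpha$. For $\operatorname{Re}z>0$, let $p_z(x)=(2\pi z)^{-d/2}e^{-|x|^2/(2z)}$. With $t=|u|^2/2$,
$$\mathcal F[p_z]=e^{-zt},\qquad\|p_z\|_1=(|z|/\operatorname{Re}z)^{d/2}.$$

Put $\nu=d/2-1$ and $k=\sqrt{-2\lambda}$, with $\operatorname{Re}k>0$. Let $K_\nu,I_\nu$ be the modified Bessel functions. The integrable function
$$h_\lambda(x)=2(2\pi)^{-d/2}(k/|x|)^\nu K_\nu(k|x|)$$
has Fourier transform $1/(t-\lambda)$. Define
$$q(r)=h_\lambda^\circ(r)=\frac{2^{1-\nu}}{\Gamma(\nu+1)}\,r(kr)^\nu K_\nu(kr),\qquad\Omega(r)=\Gamma(\nu+1)\Big(\frac2{kr}\Big)^\nu I_\nu(kr).$$
The function $\Omega$ will be used in Section 4.5.

*Step 1: the norm of $h_\lambda$.* We use Olver's expansions [20, §10.41(ii)–(iii)]. Let $w=\sqrt{1+z^2}$ and $\vartheta=w+\log\frac z{1+w}$. Uniformly in every sector $|\arg z|\le\theta_0<\pi/2$,
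$$K_\nu(\nu z)=\sqrt{\frac\pi{2\nu w}}\,e^{-\nu\vartheta}\big(1+O(\nu^{-1})\big),\qquad I_\nu(\nu z)=\frac{e^{\nu\vartheta}}{\sqrt{2\pi\nu w}}\big(1+O(\nu^{-1})\big).$$
Take $z=kr/\nu$ and $\sigma=(r/\nu)^2$. Then $w=\sqrt{1-2\lambda\sigma}$ and $|w|^2\asymp1+\sigma$. By Stirling's formula,
$$|q(r)|\asymp\frac{\sqrt\sigma\,e^{\nu\psi(\sigma)}}{(1+\sigma)^{1/4}},\qquad|\Omega(r)|\asymp\frac{e^{-\nu\psi(\sigma)}}{(1+\sigma)^{1/4}},\qquad\psi(\sigma)=\operatorname{Re}\Big(\log\frac{1+w}2+1-w\Big). \tag{15}$$

Separating the real and imaginary parts of $w^2=1-2\lambda\sigma$, we find
$$\psi'(\sigma)=\frac{1-\operatorname{Re}w}{2\sigma}=\frac{2\ell-\pi^2\sigma}{2(1+\operatorname{Re}w)\big(1+(\operatorname{Im}w)^2\big)}. \tag{16}$$
So $\psi(0)=0$, and $\psi$ increases up to $\sigma_0=2\ell/\pi^2$ and decreases afterwards. At $\sigma_0$ we have $w=1-2i\ell/\pi$, whence $\psi(\sigma_0)=2\log\Lambda$.

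By (16), $\psi(\sigma_0)-\psi(\sigma)\asymp(\sigma-\sigma_0)^2$ on $[0,\sigma_0+1]$, and $\psi'(\sigma)\le-c\sigma^{-1/2}$ beyond that interval. Therefore
$$\|h_\lambda\|_1\asymp\nu\int_0^\infty(1+\sigma)^{-1/4}e^{\nu\psi(\sigma)}d\sigma\asymp\sqrt d\,\Lambda^d. \tag{17}$$

*Step 2: lower bound.* Since $\mathcal F[G]=(1-\alpha)(1-e^{\lambda-t})$,
$$G\star h_\lambda=(1-\alpha)\int_0^1e^{\lambda v}p_v\,dv,\qquad\text{so}\qquad|G\star h_\lambda|\le\bar p:=\int_0^1p_v\,dv. \tag{18}$$
As $\bar p$ is a density, $\kappa\ge\|h_\lambda\|_1$.

*Step 3: upper bound.* For $y>0$, the Fourier transform of the hyperbolic secant gives $\frac y{1+y}=\int_{\mathbb R}\frac{y^{1/2+iv}}{2\cosh\pi v}dv$. With $y=\rho e^{-t}$, this reads
$$\frac1{1+\rho e^{-t}}=1+2\operatorname{Re}\int_{1/2}^{1/2+i\infty}e^{(\lambda-t)z}\Big(1+\frac{e^{2\pi iz}}{1-e^{2\pi iz}}\Big)dz .$$
The first term in the bracket integrates to $e^{(\lambda-t)/2}/(t-\lambda)$.

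For the second term, rotate the contour to the ray $\mathcal L=\{\frac12+x(1+i\beta):x\ge0\}$, where $\beta=\max(\ell,d^{-1/2})/\pi$. No pole is crossed, and $|e^{(\lambda+2\pi i-t)z}|\le Ce^{-2\pi\operatorname{Im}z}$ in the sector swept out. Hence
$$(1-\alpha)H=\delta+2\operatorname{Re}\big(e^{\lambda/2}p_{1/2}\star h_\lambda+p_{1/4}\star J\big),\qquad J=\int_{\mathcal L}\frac{e^{(\lambda+2\pi i)z}}{1-e^{2\pi iz}}\,p_{z-1/4}\,dz. \tag{19}$$

On $\mathcal L$ we have $\|p_{z-1/4}\|_1\le(1+\beta^2)^{d/4}\le C\Lambda^d$. For $x\in[j,j+1]$ we also have $|1-e^{2\pi iz}|\ge c\min\{1,|x-j-\frac12|+\beta(j+1)\}$. Thus
$$\|J\|_1\le C\Lambda^d\sum_{j\ge0}e^{-2\pi\beta j}\log\Big(2+\frac1{\beta(j+1)}\Big)\le\frac{C\Lambda^d}\beta. \tag{20}$$
Since $1/\beta\le\pi\sqrt d$, relations (17), (19) and (20) give $\kappa\le C\sqrt d\,\Lambda^d$. Theorem 1 gives the statement on $\Pi(G)$. $\square$

**4.5. Proof of Theorem 4.** We use an elementary fact. For any $y$, the density $(p_1(\cdot-y))^\circ$ is a Poisson mixture of chi densities with $m\ge d$ degrees of freedom. These densities are uniformly bounded. For large $d$, their derivatives of order at most $s$ are uniformly bounded in $L_1(\mathbb R)$. Indeed, each derivative is the density times a fixed polynomial in $(m-1)/r-r$ and the $(m-1)/r^i$, $i\ge2$, whose relevant moments are bounded in $m$.

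*Upper bound.* The zero estimator has risk $1$, so assume that $n\ge d$. Let $b=(d/n)^{1/(2s+1)}$. Let $\mathcal K_b=b^{-1}\mathcal K(\cdot/b)$, where $\mathcal K$ is a bounded kernel of order $s$ supported in $[-1,1]$. With $\mathbb P_n$ the empirical measure of the $Y_i$, let $\widehat f$ be spherically symmetric with
$$\widehat f^\circ=\mathcal K_b\star\big(\mathbf 1_{[0,Rd]}(H\star\mathbb P_n)^\circ\big)\quad\text{on }(0,\infty).$$
Its $L_1$ bias is at most $CMb^s$.

The centered part is linear in $H$. If $H$ is replaced by a unit point mass, Cauchy–Schwarz bounds its expected $L_1$ norm by $C\sqrt{d/(nb)}=Cb^s$. Integrating against $|H|$ and using (4) settles the case $\alpha<\frac12$.

For $\alpha>\frac12$ we use (19), whose term $\delta$ has just been treated. If $H$ is replaced by a translate of an integrable function $h$, Young's inequality bounds the expected norm of the centered part by
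$$\frac C{\sqrt n}\int_0^{Rd}\big(\mathbb E|T_h(r,Y')|^2\big)^{1/2}dr,\qquad T_h(\cdot,y)=(h(\cdot-y))^\circ, \tag{21}$$
where $Y'$ is a translate of $Y_1$. For $h=p_{1/4}$, each $T_h(\cdot,y)$ is a density bounded by $C$. So (21) is at most $C\sqrt{d/n}$. By (20), the term $p_{1/4}\star J$ contributes at most $C\Lambda^d\sqrt{d/n}$.

For $h=h_\lambda$ and $|y|=r'$, we have
$$T_h(r,y)=q(r)\Omega(r')\quad\text{if }r'<r,\qquad T_h(r,y)=(r/r')^{d-1}q(r')\Omega(r)\quad\text{if }r'>r.$$
Indeed, on $\{|y|<r\}$ the mean of $h_\lambda(x-y)$ over $|x|=r$ is a regular radial eigenfunction of the Laplacian with eigenvalue $k^2$. It is therefore a multiple of $\Omega(r')$. This mean is also symmetric in $r$ and $r'$.

Let $r\le Rd$ and $\sigma'=(r'/\nu)^2$. If $r'<r$, then $\psi(\sigma')\ge\min(0,\psi(\sigma))$. If $r'>r$, then (16) gives $\psi(\sigma')-\psi(\sigma)\le\log(r'/r)$. In both cases (15) yields $|T_h(r,y)|\le C(1+|q(r)|)$. By (17) and (21), the term $p_{1/2}\star h_\lambda$ contributes at most
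$$C\big(d+\sqrt d\,\Lambda^d\big)/\sqrt n\le C\Lambda^d\sqrt{d/n}.$$

*Lower bound, first term.* Model (1) can be simulated from clean data, so lower bounds for clean data apply. Let $b=\min\{1,(d/n)^{1/(2s+1)}\}$. Start from a profile $f^\circ=d^{-1}\varphi(\cdot/d)$, where $\varphi$ is a fixed smooth density supported in $[0,1]$. Where this profile is of order $1/d$, add $\asymp d/b$ disjoint smooth bumps with arbitrary signs, each of integral zero, width $b$ and height $cb^s/d$. The resulting densities belong to $\mathcal S(s,M,R)$. Changing one sign costs at most $Cc^2b^{2s+1}/d\le Cc^2/n$ in $\chi^2$ divergence. Assouad's lemma gives a risk of order at least $b^s$.

*Lower bound, second term.* It remains to treat $\alpha>\frac12$ and $n\le d\Lambda^{(4s+2)d}$, since otherwise the first term suffices. Put $N=\|h_\lambda\|_1$. Let $h_0$ be the real or the imaginary part of $h_\lambda$, chosen so that $\|h_0\|_1\ge N/2$. Note that $|\int h_0|\le1/|\lambda|\le1$. Set $h=h_0-(\int h_0)\bar p$ and $t=c\min(N^{-1},n^{-1/2})$, with $c\le\frac14$, and define
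$$f_\pm=p_1\star\Big(\frac{\bar p}2+\frac{|h_\lambda|}{2N}\pm th\Big).$$
The bracket has integral one and is at least $\bar p/4$. So $f_+$ and $f_-$ are spherically symmetric densities.

By (18), $|G\star h|\le\bar p+G\star\bar p\le C\,G\star\bar p$. Hence $|G\star(f_+-f_-)|\le Ct\,G\star f_-$, and $\chi^2(G\star f_+,G\star f_-)\le Ct^2$. For small $c$, the two laws of the sample are at total variation distance at most $\frac14$. On the other hand,
$$\alpha\|p_1\star h\|_1\ge(1-\alpha)\|h\|_1-\|G\star h\|_1\ge(1-\alpha)(N/2-1)-2 .$$
For large $d$ this gives $\|f_+-f_-\|_1\ge c\min(1,N/\sqrt n)$.

Finally, multiply $f_\pm$ by a smooth cutoff of $|x|/(Rd)$, equal to $1$ on $[0,\frac12]$ and to $0$ beyond $1$, and renormalize. By the fact on chi densities, the new densities belong to $\mathcal S(s,M,R)$ when $M$ is large.

By (15), the bound $\psi(\sigma)\le C-c\sqrt\sigma$ and Gaussian tail bounds, this changes $f_\pm$ by at most $e^{-C'd}$ in $L_1$, where $C'\to\infty$ as $R\to\infty$. Since $n\le d\Lambda^{(4s+2)d}$, a large $R$ makes the change negligible both for the separation and for the laws of the sample. Le Cam's two-point inequality [25] and (17) give a risk of at least $c\min\{1,\Lambda^d\sqrt{d/n}\}$. $\square$
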